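# ESTIMATED SAMPLING DISTRIBUTIONS WITHOUT SMOOTHING: MINIMAX THEORY FOR STATISTICS WITH A SECOND-ORDER EXPANSION

Claude

*Autonomous unpublished manuscript*

Let $H_n(x,F)$ be the distribution function of $n^{1/2}\{\hat T_n-T_n(F)\}$. Beran (1982) proved that the bootstrap estimate of $H_n$ is asymptotically minimax when errors are first convolved with a fixed kernel, and asked whether the kernel can be removed. We answer this question for statistics with a locally uniform second-order von Mises expansion, kernels of bounded variation, and an asymptotic variance with nonzero derivative. In the supremum norm, Beran's bound is attainable if and only if the influence function has a nonlattice distribution. The same condition is necessary and sufficient for the bootstrap to be minimax under all bounded monotone losses. In the lattice case we find the exact minimax risk when the quadratic kernel is a multiple of the tensor square of the influence function; a slightly smoothed bootstrap attains it. For every other quadratic kernel, and every bounded, continuous, strictly increasing loss, the minimax risk lies strictly between these two values. The proofs rest on an Edgeworth expansion that needs no nonlattice condition.

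## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from an unknown distribution function $F$, with empirical distribution $\hat F_n$. Let $\hat T_n$ be an estimate of $T_n(F)$, and write $H_n(x,F)$ for the distribution function of $n^{1/2}\{\hat T_n-T_n(F)\}$. Beran (1982, Theorems 1 and 2) found the local asymptotic minimax risk for estimating $H_n$ over Kolmogorov balls of radius $cn^{-1/2}$. He showed that Efron's (1979) bootstrap $H_n(\cdot,\hat F_n)$ attains it.

Because these balls contain lattice distributions, Beran convolved the error with a fixed density before taking its supremum. He left open whether a comparable theory exists without this smoothing. The distinction matters, since a fixed kernel hides oscillations of $H_n$ that can be as large as the estimation error.

We treat the unsmoothed problem, on the same balls, for statistics satisfying Assumption 1 below. These have an influence function $g$ and a quadratic kernel $ψ$, both of bounded variation. Subject to nondegeneracy, they include the $U$-statistics of Beran's Section 3.1. Let $h$ be the span of the distribution of $g(X_1)$, with $h=0$ in the nonlattice case. Call the statistic *flat* if $ψ(x,y)$ is a multiple of $g(x)g(y)$ almost everywhere, and *curved* otherwise. Section 2 defines an explicit nondecreasing function $R(d)$ for which $R(0)$ is Beran's bound without the kernel. For a bounded monotone loss that is not constant on $(0,\infty)$, the minimax risk $R^*$ behaves as follows.

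(a) If $h=0$, then $R^*=R(0)$, and the bootstrap attains it.

(b) If $h>0$, then $R^*>R(0)$, so no estimate attains Beran's bound. Under squared error truncated at a high level, the bootstrap has strictly larger maximum risk than a slightly smoothed bootstrap.

(c) If $h>0$ and the statistic is flat, then $R^*=R(h/2)$, and the smoothed bootstrap attains it.

(d) If $h>0$ and the statistic is curved, then $R(0)<R^*<R(h/2)$, provided the loss is continuous and strictly increasing. We do not evaluate $R^*$ in this case.

The criterion concerns the influence function, not the data. Consider the sample variance of bounded integer observations taking at least five values. Section 3.3 shows that case (a) applies when the population mean is irrational, and case (d) when it is rational.

Statement (a) is close to known work. Singh (1981) showed that the bootstrap for a standardized mean is second-order accurate for nonlattice data, and that this fails on a lattice. Singh and Babu (1990) pursued the optimality theory of the bootstrap. Expansions for nonlinear statistics were obtained by Bickel, Götze and van Zwet (1986), Helmers (1991), Putter and van Zwet (1998), Jing and Wang (2003), and Bloznelis and Götze (2022), under a nonlattice or Cramér condition on the linear part.

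The main contribution here is (b)–(d), which concern all estimates and need an expansion without such a condition. For lattice sums, the sawtooth term is due to Esseen (1945); Decrouez and Hall (2013) treat sums of several lattice means. The closest precedent for our expansion is Götze and van Zwet (2021), who found a damped sawtooth for a self-normalized sum of variables uniform on $\{-1,0,1\}$. Propositions 1 and 2 describe the damping for a general statistic, uniformly over the balls. Averaging or smoothing away the lattice error of the bootstrap is also an old idea; see Woodroofe and Jhun (1989) and Lahiri (1993).

Section 2 states the expansion and derives the minimax results. Section 3 proves the expansion and verifies Assumption 1 in examples.

## 2. Asymptotically minimax estimates

### 2.1 *Assumptions and expansions*

All distributions live on a fixed interval $I$, possibly the whole line. Let $\|\cdot\|$ be the supremum norm, and put $B_n(F,c)=\{G:\|G-F\|\le cn^{-1/2}\}$. *Locally uniformly* means uniformly over $B_n(F,c)$ for each $c$. The inner product and norm of $L^2(F)$ are $\langle\cdot,\cdot\rangle$ and $|\cdot|_2$. Estimates and functionals are assumed measurable.

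Let $\mathcal A$ be the algebra of functions of bounded variation on $I$, with norm $|f|_V=\|f\|+\text{(total variation of }f)$. Let $\mathcal A_0=\{f\in\mathcal A:\int f\,dF=0\}$. We use repeatedly the bound

$$\Big|\int f\,d(G-F)\Big|\le |f|_V\,\|G-F\|. \tag{2.1}$$

By Dvoretzky, Kiefer and Wolfowitz (1956),

$$P_G(n^{1/2}\|\hat F_n-G\|>d)\le Ce^{-2d^2}. \tag{2.2}$$

Hence locally uniform statements apply to $\hat F_n$, with $o_p(1)$ in place of $o(1)$.

**ASSUMPTION 1.** There are a constant $b$, a function $g\in\mathcal A_0$ and a kernel
$$ψ(x,y)=\int f_ω(x)f_ω(y)\,μ(dω)$$
with the properties below. Here $μ$ is a finite signed measure, and the $f_ω\in\mathcal A_0$ are jointly measurable with $|f_ω|_V\le1$.

(a) In the expansion
$$n\{\hat T_n-T_n(F)\}=\sum_i g(X_i)+n^{-1}\sum_{i<j}ψ(X_i,X_j)+b+ρ_n,$$
$P_G(|ρ_n|>ε)=o(n^{-1/2})$ locally uniformly, for each $ε>0$.

(b) Locally uniformly,
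$$T_n(G)-T_n(F)=\int g\,dG+\tfrac12\iint ψ\,dG\,dG+o(n^{-1}).$$

(c) Let $Ψ$ be the operator on $L^2(F)$ with kernel $ψ$. Then $σ=|g|_2>0$, and $e_0=g^2-σ^2+2Ψg$ is not zero in $L^2(F)$.

The function $e_0$ is the derivative of the asymptotic variance. Let $p$ be the $N(0,σ^2)$ density, and set
$$e=e_0/|e_0|_2,\qquad w=\tfrac12|e_0|_2\,p',\qquad a=\|w\|=w(-σ).$$
Let $h$ be the largest number such that $g(X_1)\in g_0+h\mathbb Z$ almost surely under $F$ for some $g_0$. Put $h=0$ if there is no such positive number.

Let $Π$ be the orthogonal projection onto $g^\perp$, and put $Ψ_0=ΠΨΠ$ and $k_0=σ^{-2}ΠΨg$. The statistic is flat exactly when $Ψ_0=0$ and $k_0=0$.

The loss $u:[0,\infty)\to[0,\infty)$ is bounded, nondecreasing, and not constant on $(0,\infty)$. Define
$$R_n(\hat H_n,G)=E_G\,u\big(n^{1/2}\|\hat H_n-H_n(\cdot,G)\|\big),$$
$$R^*=\lim_{c\to\infty}\liminf_n\ \inf_{\hat H_n}\ \sup_{B_n(F,c)}R_n(\hat H_n,G),\qquad 
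\bar R(\hat H)=\lim_{c\to\infty}\limsup_n\ \sup_{B_n(F,c)}R_n(\hat H_n,G).$$
The estimates $\hat H_n$ are *asymptotically minimax* if $\bar R(\hat H)=R^*$. With $Z$ standard normal, let

$$\ell_d(z)=\sup_x\{|z\,w(x)|+d\,p(x)\},\qquad R(d)=E\,u(\ell_d(Z)). \tag{2.3}$$

Thus $R(0)=Eu(a|Z|)$. Each $\ell_d$ is continuous and strictly increasing in $|z|$, so $\ell_d(Z)$ has no atoms.

To state the expansion, put $κ_3=\int g^3dF+3\langle g,Ψg\rangle$ and
$$A_n(x)=Φ(x/σ)-n^{-1/2}\{b\,p(x)+κ_3\,p''(x)/6\},\qquad t_n(G)=n^{1/2}\int e\,dG.$$
Define $Δ_n$ by

$$n^{1/2}\{H_n(x,G)-A_n(x)\}=t_n(G)\,w(x)+Δ_n(x,G). \tag{2.4}$$

When $h>0$, let $s$ be the function of period $h$ with $s(y)=h/2-y$ on $[0,h)$, and let $τ_j=2πj/h$. Given $G_n\in B_n(F,c)$, write $Y_n=n\{\hat T_n-T_n(G_n)\}$.

**PROPOSITION 1.** *Suppose Assumption 1 holds and $G_n\in B_n(F,c)$.*

(a) *If $h=0$, then $\|Δ_n(\cdot,G_n)\|\to0$.*

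(b) *If $h>0$, every subsequence has a further subsequence along which $(n^{-1/2}Y_n,\ Y_n \bmod h)$ converges in law under $G_n$. Let $(L,V)$ be such a limit. Then $L$ has density $p$, and the law $ν_x$ of $V$ given $L=x$ has a weakly continuous version. Put*
$$Λ(x,y)=p(x)\int s(y-v)\,ν_x(dv).$$
*Along the subsequence, uniformly in $x$ and in $κ$ from a compact subset of $L^1(\mathbb R)$,*

$$\int Δ_n(x+n^{-1/2}y,G_n)\,κ(y)\,dy=\int Λ(x,n^{1/2}x+y)\,κ(y)\,dy+o(1). \tag{2.5}$$

*Moreover, for each $η>0$ and uniformly in $x$,*

$$Λ(x,n^{1/2}x-η)-ηp(x)-o(1)\le Δ_n(x,G_n)\le Λ(x,n^{1/2}x+η)+ηp(x)+o(1). \tag{2.6}$$

Since $|s|\le h/2$ and $s$ has mean zero, it follows that, locally uniformly and uniformly in $x$,

$$|Δ_n(x,G)|\le \tfrac12h\,p(x)+o(1),\qquad \int_0^hΔ_n(x+n^{-1/2}y,G)\,dy=o(1). \tag{2.7}$$

The next result describes $ν_x$ and its Fourier coefficients $\hat ν_x(j)=\int e^{iτ_jv}ν_x(dv)$. Put
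$$k_n(G)=n^{1/2}\int ψ(\cdot,y)\,dG(y),\qquad θ_n(G)=ng_0-n\int g\,dG+b,$$
$$D_n(τ,G)=n\operatorname{Var}_G\exp\{iτ(g+n^{-1/2}k_n(G))\},\qquad D_{n,j}(G)=\min_{|τ-τ_j|\leδ}D_n(τ,G).$$
Here $δ>0$ is fixed, with $δh<π$, and so small that the second derivative of $1-|\int e^{iτg}dF|^2$ exceeds $3σ^2/2$ on $[-δ,δ]$.

Let $W$ be the isonormal Gaussian process on $L^2(F)$. Let $Q=\frac12\sum_iλ_i\{W(φ_i)^2-1\}$, where $(λ_i,φ_i)$ are the eigenvalues and orthonormal eigenfunctions of $Ψ$. Define $Q_0$ in the same way from $Ψ_0$. Finally, let
$$Γ_j(k)=\det(1+τ_j^2Ψ_0^2)^{-1/4}\exp\{-\tfrac12τ_j^2\langle k,(1+τ_j^2Ψ_0^2)^{-1}k\rangle\}.$$

**PROPOSITION 2.** *Consider a limit as in Proposition 1(b), and let $j\ge1$.*

(a) *Suppose each $G_n$ is concentrated on $\{g\in g_0+h\mathbb Z\}$, that $θ_n(G_n)\toθ$ modulo $h$, and that $k_n(G_n)\to k\in\mathcal A_0$ in $L^2(F)$. Then $ν_x$ is the law, modulo $h$, of*

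$$θ+\frac{x\langle k,g\rangle}{σ^2}+\frac{(x^2-σ^2)\langle g,Ψg\rangle}{2σ^4}+W(Πk+xk_0)+Q_0, \tag{2.8}$$

*and $|\hat ν_x(j)|=Γ_j(Πk+xk_0)>0$.*

(b) *For general $G_n$, suppose $D_{n,j}(G_n)\to D\in[0,\infty]$. If $D=\infty$, then $\hat ν_x(j)=0$. Otherwise there is $k\perp g$ with $τ_j^2|k|_2^2\le D$ and*

$$|\hat ν_x(j)|=\exp\{-\tfrac12(D-τ_j^2|k|_2^2)\}\;Γ_j(k+xk_0). \tag{2.9}$$

*Consequently, with a constant $C_j$ that depends neither on $c$ nor on the sequence $G_n$,*

$$\exp\{-C_j(1+D+x^2)\}\le|\hat ν_x(j)|\le\exp\{C_jx^2-D/C_j\}. \tag{2.10}$$

Both propositions are proved in Section 3. Since they hold along arbitrary sequences, their conclusions are uniform over compact sets of local parameters.

### 2.2 *Lower bounds*

**THEOREM 1.** *Suppose Assumption 1 holds.*

(a) $R^*\ge R(0)$.

(b) *If $h>0$, then $R^*>R(0)$.*

(c) *If $h>0$ and the statistic is flat, then $R^*\ge R(h/2)$.*

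**PROOF.** We use two parameters. The first moves the variance. The second moves the phase of the oscillation and cannot be estimated. For $|t|\le K$ and $θ\in[0,h)$, let
$$dG_{t,θ}=(1+n^{-1/2}te+n^{-1}βg)\,dF,$$
where $β\in[0,h/σ^2)$ is chosen so that $θ_n(G_{t,θ})\equivθ$ modulo $h$. If $h=0$, take $β=0$ and omit $θ$. These distributions lie in $B_n(F,c)$ for some $c=c(K)$ and all large $n$. Also $t_n(G_{t,θ})\to t$ and $k_n(G_{t,θ})\to tΨe$, uniformly.

Give $t$ the prior $π=N(0,M^2)$ with $M\ge1$, and let $θ$ be uniform and independent of $t$. Put $v=M^2/(1+M^2)$. Let $π_z$ be the law under which $t\sim N(vz,v)$ and $θ$ is again uniform and independent. For a function $J$, define
$$E_r(J)=\{(t,θ):|t|\le K,\ n^{1/2}\|J-H_n(\cdot,G_{t,θ})\|\le r\}.$$

Normalize $u(0)=0$, and let $du$ be the measure giving $[0,l)$ the mass $u(l-)$. We first show that if $\limsup_n\sup_Jπ_z(E_r(J))\le q_r(z)$ for all $K,r,z$, then

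$$R^*\ge\int\{1-E\,q_r(Y)\}\,du(r),\qquad Y\sim N(0,1+M^2). \tag{2.11}$$

Put $\hat t_n=t_n(\hat F_n)$. Since $e$ and $g$ are bounded, the likelihood ratio $dG^n_{t,θ}/dF^n$ differs from $\exp(t\hat t_n-t^2/2)$ by $o(1)$ in $L^1(F^n)$, uniformly in $(t,θ)$. For any estimate, the prior probability that $|t|\le K$ and the scaled error is at most $r$ is therefore bounded by
$$E_F\big[\varpi(\hat t_n)\sup_Jπ_{\hat t_n}(E_r(J))\big]+o(1),\qquad \varpi(z)=\int e^{tz-t^2/2}\,π(dt).$$
The functions $z\mapsto\varpi(z)\sup_Jπ_z(E_r(J))$ are locally equicontinuous and bounded by $e^{K|z|}$. Under $F$, $\hat t_n$ is asymptotically standard normal with bounded exponential moments. Moreover, $\varpi$ times the standard normal density is the density of $Y$. So the upper limit of the bound is at most $Eq_r(Y)$. Integrating over $r$ by Fatou's lemma and letting $K\to\infty$ gives (2.11).

(a) Let $J_0$ be the average of $n^{1/2}(J-A_n)(-σ+n^{-1/2}y)$ over $y\in[0,h]$, or its value at $y=0$ if $h=0$. By (2.4) and (2.7), $|J_0-at|\le r+o(1)$ on $E_r(J)$. We may therefore take

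$$q_r(z)=P(av^{1/2}|Z|\le r)\le P(a|Z|\le r)+CM^{-2}. \tag{2.12}$$

Let $M\to\infty$ in (2.11).

(b) Following the admissibility arguments of Blyth (1951) and Hájek (1972), we improve (2.12) for $|z|\le1$. Define $J_1$ like $J_0$, but with the extra factor $\cos τ_1(y-n^{1/2}σ)$ in the average. We have
$$h^{-1}\int_0^hs(y-y')\cos(τ_1y)\,dy=-τ_1^{-1}\sin(τ_1y').$$
By Proposition 2(a), $τ_1^{-1}p(σ)\hat ν_{-σ}(1)=e^{iτ_1θ}c(t)$ for a continuous function $c(t)$ with no zeros. Both weights $h^{-1}(1\pm\cos)$ are probability densities on a period. So (2.5) gives, on $E_r(J)$,

$$|J_0-at|+\big|J_1+\operatorname{Im}\{e^{iτ_1θ}c(t)\}\big|\le r+o(1). \tag{2.13}$$

Whatever $J_1$ is, the second term is at least $|c(t)|/2$ for a third of the values of $θ$.

Choose $0<r_1\le r_2$ with $du[r_1,r_2]>0$. Let $r\in[r_1,r_2]$ and $|z|\le1$. We claim that $q_r(z)$ in (2.12) can be lowered by an amount $η>0$ independent of $M$.

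If $|J_0/a-vz|\ge1$, this holds because the interval $|J_0-at|\le r$ is off center and $v\in[1/2,1]$. Otherwise that interval lies in $|t|\le2+r_2/a$, where $|c(t)|\ge4c_0$ for some $c_0\in(0,r_1)$. Then (2.13) excludes a third of the mass of the strip $r-c_0\le|J_0-at|\le r$. The $π_z$-mass of this strip is bounded away from zero, which proves the claim.

Now (2.11) yields
$$R^*\ge R(0)-CM^{-2}+η\,du[r_1,r_2]\,P(|Y|\le1).$$
The last probability is of order $M^{-1}$, so $R^*>R(0)$ on taking $M$ large.

(c) Fix $x\ne0$. In the flat case (2.8) is a constant. Subtract $n^{1/2}x$ from it and reduce modulo $h$ to obtain $ξ\in[0,h)$. Under $π_z$, $ξ$ is uniform and independent of $t$, so we use $(t,ξ)$ as coordinates. Fix $η>0$. By (2.6), uniformly over $y\in[0,h]$ at distance at least $η$ from $ξ+h\mathbb Z$,

$$n^{1/2}\{H_n(x+n^{-1/2}y,G_{t,θ})-A_n(x+n^{-1/2}y)\}=t\,w(x)+p(x)\,s(y-ξ)+o(1). \tag{2.14}$$

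Divide $[0,h)$ into cells of length $ε<h/2$. Suppose $(t,ξ)$ and $(t',ξ')$ belong to $E_r(J)$, with $ξ,ξ'$ in one cell and $ξ'\geξ+2η$. Evaluating (2.14) at the midpoint shows that, for large $n$,

$$(t-t')\,w(x)\le l_0:=2r-(h-ε)p(x)+ε. \tag{2.15}$$

Let $\underline m(ξ)$ and $\overline m(ξ)$ be the infimum and supremum of $t\,w(x)$ over the section of $E_r(J)$ at $ξ$. Call $ξ$ *wide* if this section is nonempty and $\overline m(ξ)-\underline m(ξ)>l_0+ε$.

If $ξ$ and $ξ'\geξ+2η$ are wide points of one cell, (2.15) gives $\underline m(ξ')>\underline m(ξ)+ε$. A cell thus contains at most $1+2Ka/ε$ wide points that are $2η$ apart. For fixed $ε$ and $K$, the wide points are therefore covered by intervals of total length $O(η)$.

Every other section has $N(vz,v)$-mass at most $P(2v^{1/2}|Zw(x)|\le l_0+ε)$. Letting $n\to\infty$, $η\to0$ and $ε\to0$ in turn, we may take
$$q_r(z)=P\{v^{1/2}|Zw(x)|+\tfrac12hp(x)\le r\}.$$
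As $x$ varies these events are nested. The infimum of their probabilities over $x\neq0$ is thus $P\{\ell_{h/2}(v^{1/2}Z)\le r\}$. Insert this in (2.11) and let $M\to\infty$. ∎

### 2.3 *Risks of bootstrap estimates*

The *bootstrap estimate* and the *smoothed bootstrap estimate* are
$$\hat H_{n,B}(x)=H_n(x,\hat F_n),\qquad \hat H_{n,S}(x)=\tfrac12\int_{-1}^1H_n(x+n^{-1/3}y,\hat F_n)\,dy.$$
Neither requires knowledge of $g$, $ψ$ or $h$. Only the estimate is smoothed; the target and the norm are unchanged.

**THEOREM 2.** *Suppose Assumption 1 holds.*

(a) *$\bar R(\hat H_B)\le R(h)$ and $\bar R(\hat H_S)\le R(h/2)$. Hence, if $h=0$, both estimates are asymptotically minimax and $R^*=R(0)$. If $h>0$ and the statistic is flat, $\hat H_{n,S}$ is asymptotically minimax and $R^*=R(h/2)$.*

(b) *If $h>0$, the statistic is curved, and $u$ is continuous and strictly increasing, then*
$$R(0)<R^*\le\bar R(\hat H_S)<R(h/2).$$

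**PROOF.** (a) Let $G_n\in B_n(F,c)$. Under $G_n$, the variable $Z_n=t_n(\hat F_n)-t_n(G_n)$ is asymptotically standard normal. By (2.4),

$$n^{1/2}\{\hat H_{n,B}-H_n(\cdot,G_n)\}=Z_nw+Δ_n(\cdot,\hat F_n)-Δ_n(\cdot,G_n). \tag{2.16}$$

The averaging in $\hat H_{n,S}$ changes $n^{1/2}A_n+t_n(\hat F_n)w$ by $O_p(n^{-1/6})$. By (2.7) it reduces $Δ_n(\cdot,\hat F_n)$ to $o_p(1)$, since for $h>0$ the window contains a growing number of periods. Thus, uniformly in $x$,

$$n^{1/2}\{\hat H_{n,S}-H_n(\cdot,G_n)\}=Z_nw-Δ_n(\cdot,G_n)+o_p(1). \tag{2.17}$$

By (2.7), the norms of (2.16) and (2.17) are at most $\ell_h(Z_n)+o_p(1)$ and $\ell_{h/2}(Z_n)+o_p(1)$. This gives the upper bounds, and Theorem 1 gives the rest.

(b) Pass to a subsequence to which Propositions 1(b) and 2(b) apply, and put
$$α(x)=\sup_y\Big|\int s(y-v)\,ν_x(dv)\Big|.$$
Because $|s(y)|=h/2-\operatorname{dist}(y,h\mathbb Z)$, we have $α(x)\le h/2-τ_1^{-1}(1-|\hat ν_x(1)|)$.

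If $Ψ_0\ne0$, the determinant in (2.9) keeps $|\hat ν_x(1)|$ away from 1. If $k_0\ne0$, then $|k+xk_0|_2\ge|x-x_0|\,|k_0|_2$ for some $x_0$. In both cases, and also when $D=\infty$,
$$α(x)\le α_{x_0}(x):=h/2-η\min\{1,(x-x_0)^2\}$$
for some $x_0$. Here $η>0$ depends neither on $c$ nor on $G_n$. By (2.6) and (2.17),
$$\bar R(\hat H_S)\le\sup_{x_0}E\,u\Big(\sup_x\{|Zw(x)|+α_{x_0}(x)p(x)\}\Big).$$

The expectation is continuous in $x_0\in[-\infty,\infty]$, so it suffices to show that it is below $R(h/2)$ for each $x_0$. The supremum defining $\ell_{h/2}(z)$ is attained only at $\pm x$, where $x\in[0,σ)$ solves
$$|z|\,|e_0|_2\,(σ^2-x^2)=hσ^2x.$$
This root is strictly increasing in $|z|$, so it equals $|x_0|$ for at most one value of $|z|$. The inner supremum is therefore almost surely less than $\ell_{h/2}(Z)$. ∎

Theorem 1(b) leaves open whether the bootstrap might attain the larger minimax risk of the lattice case. The next theorem shows that it does not in general.

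**THEOREM 3.** *Suppose Assumption 1 holds and $h>0$.*

(a) *If $u(l)=\min(l^2,A)$ with $A$ sufficiently large, then $\bar R(\hat H_B)>\bar R(\hat H_S)$. In particular the bootstrap is not asymptotically minimax for this loss, whether the statistic is flat or curved.*

(b) *If $ψ\equiv0$, then $\bar R(\hat H_B)=R(h)$ for every $u$, whereas $R^*=R(h/2)$.*

**PROOF.** (a) Write $u_A(l)=\min(l^2,A)$ with $A\ge1$. The positive constants $δ_i$ and $K_i$ below depend on none of $A$, $c$ and $G_n$.

*Step 1: the worst case for $\hat H_{n,S}$ oscillates.* By (2.7), the norm of (2.17) is at least $a|Z_n|-o_p(1)$. Since $u_A-u_1$ is nondecreasing, $\bar R(\hat H_S)-R(0)$ is no smaller for $u_A$ than for $u_1$. By Theorem 1(b), it is at least some $2δ_0$.

Given $ε<δ_0$, choose $c$, a subsequence and $G_n\in B_n(F,c)$ along which the risk of $\hat H_{n,S}$ is at least $\bar R(\hat H_S)-ε$. We may assume that Proposition 1(b) applies and that every $D_{n,j}(G_n)$ converges in $[0,\infty]$. Put $\ell^\circ(z)=\sup_{x,y}|zw(x)-Λ(x,y)|$. By (2.6) and (2.17),

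$$E\,u_A(\ell^\circ(Z))\ge\bar R(\hat H_S)-ε\ge E\,u_A(a|Z|)+δ_0. \tag{2.18}$$

As $\ell^\circ(z)\le a|z|+\|pα\|$, this forces $2a\|pα\|+\|pα\|^2\geδ_0$. Hence $α(x)\geδ_1$ for some $|x|\le K_1$.

If all nonconstant Fourier coefficients of a law on the circle tend to zero, it converges to the uniform law, and the corresponding $α$ tends to zero. So $|\hat ν_x(j)|\geδ_2$ for some $1\le j\le K_2$. For this $j$, (2.10) gives $\lim D_{n,j}(G_n)\le K_3$.

*Step 2: the bootstrap then oscillates too.* Let $τ$ attain the minimum in $D_{n,j}(G_n)$. Then
$$D_{n,j}(\hat F_n)\le2n\operatorname{Var}_{\hat F_n}\exp\{iτ(g+n^{-1/2}k_n(G_n))\}+2τ^2\|k_n(\hat F_n)-k_n(G_n)\|^2.$$
By (2.1) and (2.2), the right side has expectation at most $2D_{n,j}(G_n)+C$, with $C$ independent of $c$. So for some $K_4$ the event
$$Ω_n=\{D_{n,j}(\hat F_n)\le K_4,\ \ 1/10\le|Z_n|\le3\}$$
eventually has probability at least $1/2$. On $Ω_n$ we have $\ell^\circ(Z_n)\ge a/10$, so its defining supremum may be restricted to $|x|\le K_5$.

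*Step 3: averaging over the phase.* For $θ\in[0,h)$ let
$$dG_{n,θ}=\Big\{1-\frac{θ}{nσ^2}\Big(g-\int g\,dG_n\Big)\Big\}\,dG_n.$$
Eventually $G_{n,θ}\in B_n(F,c+1)$. The total variation distance between $G_{n,θ}^n$ and $G_n^n$ tends to zero, while $n\{T_n(G_{n,θ})-T_n(G_n)\}\to-θ$. Thus $G_{n,θ}$ has periodic term $Λ(x,y-θ)$, and expectations may be computed under $G_n$.

Fix a small $η>0$. The function $y\mapstoΛ(x,y)+yp(x)$ is nondecreasing. We can therefore choose $x$ and $y_0$, depending on $Z_n$, such that
$$\bar d=Z_nw(x)-η^{-1}\int_0^ηΛ(x,y_0+y')\,dy'$$
satisfies $|\bar d|\ge\ell^\circ(Z_n)-η\|p\|$, with $|x|\le K_5$ on $Ω_n$. For $y\in[0,h)$ put
$$f(y)=η^{-1}\int_0^ηΔ_n(x+n^{-1/2}(y+y'),\hat F_n)\,dy'.$$

Let $l(θ)=n^{1/2}\|\hat H_{n,B}-H_n(\cdot,G_{n,θ})\|$. Take $y\equiv y_0+θ-n^{1/2}x$ modulo $h$. Then (2.5) and (2.16) give $l(θ)\ge|\bar d+f(y)|-o_p(1)$, uniformly in $θ$. The mean of $f$ is $o_p(1)$ by (2.7). Consequently
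$$h^{-1}\int_0^hl(θ)^2\,dθ\ge\bar d^{\,2}+h^{-1}\int_0^hf(y)^2\,dy-o_p(1).$$

Apply (2.5) and the lower bound in (2.10) to $\hat F_n$. On $Ω_n$, the $j$th Fourier coefficient of $f$ has modulus at least $δ_3-o_p(1)$, with $δ_3$ independent of small $η$. Also $l(θ)\le\ell_h(Z_n)+o_p(1)$, so truncation at $A$ can be ignored when $\ell_h(Z_n)^2\le A-1$. For large $A$ this event contains $Ω_n$.

Take expectations, let $n\to\infty$ and $η\to0$, and use (2.18) and $\ell^\circ\le\ell_h$. The result is
$$\bar R(\hat H_B)\ge\bar R(\hat H_S)-ε+\tfrac12δ_3^2-E[\ell_h(Z)^2;\ \ell_h(Z)^2>A-1].$$
Letting $ε\to0$ and taking $A$ large proves (a).

(b) Use $G_{0,θ}$ from the proof of Theorem 1, with $θ\equiv b+η$ and $0<η<h$. Almost surely $θ_n(\hat F_n)\equiv b$. By (2.6) and (2.8), at every $x$ with $n^{1/2}x\equiv b+η/2$ the right side of (2.16) equals $Z_nw(x)+(h-η)p(x)+o_p(1)$, uniformly. These points have spacing $hn^{-1/2}$, $w$ is odd and $p$ is even. The norm is therefore at least $\ell_{h-η}(Z_n)-o_p(1)$. Let $η\to0$ and use Theorem 2(a). ∎

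**REMARK.** The order $o(n^{-1/2})$ in Assumption 1(a) cannot be relaxed to $O(n^{-1/2})$. Nor can it be replaced by $E_Gρ_n^2\to0$, which is Beran's remainder condition (3.14) for the smoothed norm.

To see this, let $I$ be compact, let $T_n(G)$ be the mean of $G$, and let $F$ be nonlattice with mean $0$. Let $\hat T_n=\bar X_n$ when $|\bar X_n|>d/n$, and $\hat T_n=0$ otherwise. Then $|ρ_n|\le d$, and $P_G(ρ_n\ne0)=O(n^{-1/2})$ locally uniformly by the Berry–Esseen theorem.

Consider $dG_β=(1+βx/n)\,dF$ for $0\leβ\le1$. The jump that the modification creates in $H_n(\cdot,G_β)$ lies at $-βσ^2n^{-1/2}$. Evaluate two of these distribution functions between their jumps. The Berry–Esseen theorem shows that they differ by more than $2n^{-1/2}\{d\,p(0)-C\}$, with $C$ independent of $d$. The laws $G_β^n$ merge in total variation, so $R^*\ge u(d\,p(0)-C)$. For large $d$ this exceeds $R(0)$, although $h=0$.

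## 3. Edgeworth expansions with a periodic term

### 3.1 *Proof of Proposition 1*

Write $k_n=k_n(G_n)$. By (2.1), $|k_n|_V$ is bounded and $\iintψ\,dG_n\,dG_n=O(n^{-1})$. Let $g_n$ be $g+n^{-1/2}k_n$ centered under $G_n$. Let $ψ_n$ be $ψ$ centered under $G_n$ in each argument, and put $Q_n=n^{-1}\sum_{i<j}ψ_n(X_i,X_j)$. Hoeffding's decomposition and Assumption 1 give

$$Y_n=Y_n^0+ρ_n+o(1),\qquad Y_n^0=\sum_ig_n(X_i)+Q_n+b, \tag{3.1}$$

where the $o(1)$ is uniform in the sample. By (2.1),

$$\int g_n^2\,dG_n=σ^2+n^{-1/2}|e_0|_2\,t_n(G_n)+O(n^{-1}). \tag{3.2}$$

Likewise, $\int g_n^3\,dG_n$ and $\iintψ_n(x,y)g_n(x)g_n(y)\,dG_n\,dG_n$ are within $O(n^{-1/2})$ of $\int g^3dF$ and $\langle g,Ψg\rangle$.

Let $χ_n$ be the characteristic function of $n^{-1/2}Y_n^0$, and let $γ_n(τ)=\int e^{iτg_n}dG_n$. Then $D_n(τ)=D_n(τ,G_n)$ equals $n(1-|γ_n(τ)|^2)$. The next lemma uses the splitting method of Callaert, Janssen and Veraverbeke (1980) and Bickel, Götze and van Zwet (1986), with the block size chosen according to $D_n(τ)$.

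**LEMMA 1.** *For each $T$ there are $C$ and $D_0$ such that, if $|τ|\le T$ and $D=D_n(τ)\ge D_0$,*
$$|χ_n(n^{1/2}τ)|\le C\,(D^{-2}+τ^2D^{-1}\log D).$$

**PROOF.** Let $m=2+\lceil6nD^{-1}\log D\rceil$. Since $D\le n$, for large $D_0$ we have $m\le n$ and $m/n\le CD^{-1}\log D$. Also $|γ_n(τ)|^{m-2}\le D^{-3}$.

Let $Q'$ be the part of $Q_n$ formed by pairs $i<j$ with $i\le m$. Then $EQ'^2\le Cm/n$, so replacing $e^{iτQ'}$ by $1+iτQ'$ costs at most $Cτ^2D^{-1}\log D$. The remainder $Q_n-Q'$ does not involve $X_1,\dots,X_m$. The term $1$ therefore contributes at most $|γ_n|^m$.

In the linear term, the centering of $ψ_n$ allows us to replace $e^{iτg_n}$ by $e^{iτg_n}-γ_n$, whose $L^2(G_n)$ norm is $(D/n)^{1/2}$. The pairs $i<j\le m$ thus contribute at most
$$Cn^{-1}m^2(D/n)|γ_n|^{m-2}\le CD^{-2}.$$
For pairs $i\le m<j$, put $φ(y)=\intψ_n(x,y)e^{iτg_n(x)}dG_n(x)$. This function is centered and bounded by $C(D/n)^{1/2}$. These pairs contribute at most
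$$Cn^{-1}m\,|γ_n|^{m-1}\,E\Big|\sum_{j>m}φ(X_j)\Big|\le CD^{-5/2}.\qquad∎$$

By (2.1), $γ_n$ and its first two derivatives are within $O(n^{-1/2})$ of those of $\int e^{iτg}dF$, uniformly on compact sets. So $1-|γ_n|^2$ has first derivative $O(n^{-1/2})$ at $τ_j$, and second derivative at least $σ^2$ within $δ$ of $τ_j$. Hence, for each fixed $j$,

$$D_n(τ_j+n^{-1/2}ξ)\ge D_n(τ_j)-C|ξ|+\tfrac12σ^2ξ^2,\qquad|ξ|\leδn^{1/2}. \tag{3.3}$$

This includes $τ_0=0$, which is the only such point when $h=0$.

The function $\tilde A_n=A_n+n^{-1/2}t_n(G_n)w$ has Fourier–Stieltjes transform
$$\tildeχ_n(t)=e^{-σ^2t^2/2}\big[1+n^{-1/2}\{itb+\tfrac12(it)^2|e_0|_2t_n(G_n)+\tfrac16(it)^3κ_3\}\big].$$
We compare it with $χ_n$ on three ranges of frequencies.

*Near zero.* For $|t|\le n^{1/5}$ and $τ=n^{-1/2}t$, expansion of $e^{iτQ_n}$ gives
$$e^{-iτb}χ_n(t)=γ_n^n+\frac{iτ(n-1)}2\,γ_n^{n-2}\iintψ_n(x,y)(e^{iτg_n(x)}-1)(e^{iτg_n(y)}-1)\,dG_n\,dG_n+O(τ^2).$$
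Expand $\logγ_n$ to third order and the double integral to second order in $τ$. With (3.2), this gives $|χ_n(t)-\tildeχ_n(t)|\le Ct^2/n$. For $n^{1/5}\le|t|\leδn^{1/2}$, Lemma 1 and (3.3) give $|χ_n(t)|\le C(t^{-4}+n^{-1}\log n)$. Therefore

$$\int_{|t|\leδn^{1/2}}|χ_n(t)-\tildeχ_n(t)|\,\frac{dt}{|t|}=o(n^{-1/2}). \tag{3.4}$$

*Away from the $τ_j$.* Suppose $|τ|\le T$ and $τ$ is at least $δ$ from every $τ_j$. Then $D_n(τ)$ is of order $n$, so $χ_n(n^{1/2}τ)=O(n^{-1}\log n)$. Adding these frequencies to (3.4) leaves the bound unchanged.

*Near $τ_j$, $j\ne0$.* This range occurs only if $h>0$. By (3.1), $n^{-1/2}Y_n$ is asymptotically $N(0,σ^2)$. The circle is compact, so limits $(L,V)$ exist along subsequences. Along such a subsequence,
$$χ_n(n^{1/2}τ_j+ξ)\to E\,e^{iτ_jV+iξL}.$$
By Lemma 1 and (3.3), the left side is bounded by $C\log(2+|ξ|)/(1+ξ^2)$ for $|ξ|\leδn^{1/2}$. So the convergence holds in $L^1(dξ)$ on this range, and
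$$p_j(x)=(2π)^{-1}\int e^{-iξx}\,E\,e^{iτ_jV+iξL}\,dξ$$
is continuous. For almost every $x$, the ratios $p_j(x)/p(x)$ are the Fourier coefficients of the law of $V$ given $L=x$. By continuity and compactness, they define a weakly continuous family $ν_x$ for all $x$.

Let $H_n^0$ be the distribution function of $n^{-1/2}Y_n^0$, and put $Δ_n^0=n^{1/2}(H_n^0-\tilde A_n)$. Esseen's inequality (Feller, 1971, XVI.3) states that, for every $U>0$,
$$\|H_n^0-\tilde A_n\|\le\frac1π\int_{-U}^U|χ_n-\tildeχ_n|\,\frac{dt}{|t|}+\frac{24\|\tilde A_n'\|}{πU}.$$
Taking $U=δn^{1/2}$ shows that $\|Δ_n^0\|$ is bounded. If $h=0$, taking $U=Tn^{1/2}$ with $T$ arbitrary shows that $\|Δ_n^0\|\to0$.

Now let $h>0$. Let $κ\in L^1$ have a compactly supported transform $\hatκ(τ)=\int e^{-iτy}κ(y)\,dy$. Fourier inversion and the three estimates give, uniformly in $x$,
$$\begin{aligned}\intΔ_n^0(x+n^{-1/2}y)κ(y)\,dy&=\frac{n^{1/2}}{2π}\int e^{-itx}\,\hatκ(n^{-1/2}t)\,\frac{χ_n(t)-\tildeχ_n(t)}{-it}\,dt\\&=\sum_{j\ne0}\hatκ(τ_j)\,p_j(x)\,\frac{e^{-iτ_jn^{1/2}x}}{-iτ_j}+o(1).\end{aligned}$$
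The Fourier series of $s$ is $\sum_{j\ne0}e^{-iτ_jy}/(-iτ_j)$, so this is (2.5) for $Δ_n^0$. Such $κ$ are dense in $L^1$, and $Δ_n^0$ and $Λ$ are bounded. The formula therefore extends to all $κ\in L^1$, uniformly on compact sets.

By (3.1) and Assumption 1(a), for each $ε>0$,
$$Δ_n^0(x-n^{-1/2}ε)-Cε-o(1)\leΔ_n(x,G_n)\leΔ_n^0(x+n^{-1/2}ε)+Cε+o(1).$$
This proves (a). Since translation is continuous in $L^1$, it also proves (2.5), first for $κ\ge0$ and then in general.

Finally, $H_n$ is nondecreasing and $\tilde A_n'=p+O(n^{-1/2})$. So, uniformly in $x$ and $y\in[0,η]$,
$$Δ_n(x,G_n)\leΔ_n(x+n^{-1/2}y,G_n)+yp(x)+o(1).$$
Average over $y$, apply (2.5), and use the monotonicity of $y\mapstoΛ(x,y)+yp(x)$. This gives the upper bound in (2.6). The lower bound follows in the same way from $[-η,0]$. ∎

### 3.2 *Proof of Proposition 2*

For $f\in\mathcal A_0$ let $W_n(f)=n^{-1/2}\sum_i\{f(X_i)-\int f\,dG_n\}$. By (2.1) and the central limit theorem, the finite-dimensional laws of $W_n$ converge to those of $W$.

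As in the usual theory of degenerate $U$-statistics (Serfling, 1980, Chapter 5), approximate $ψ$ in $L^2(F\times F)$ by a finite sum $ψ'(x,y)=\sum_lc_lf_l(x)f_l(y)$ with $f_l\in\mathcal A_0$. The analogue $Q_n'$ of $Q_n$ satisfies

$$Q_n'=\tfrac12\sum_lc_l\{W_n(f_l)^2-|f_l|_2^2\}+o_p(1),\qquad\limsup_nE(Q_n-Q_n')^2\le\iint(ψ-ψ')^2\,dF\,dF. \tag{3.5}$$

The second relation uses (2.1). Hence $Q_n$ converges in law to $Q$, jointly with $W_n$.

(a) Under the hypotheses, $Y_n^0\equivθ_n(G_n)+W_n(k_n)+Q_n$ modulo $h$. By (2.1), the variance of $W_n(k_n-k)$ is at most $|k_n-k|_2^2+o(1)$. Thus $(L,V)$ has the law of $(W(g),\ θ+W(k)+Q)$.

The variable $W(g)$ is independent of the restriction of $W$ to $g^\perp$. Separating the two gives (2.8). For the modulus, diagonalize $Ψ_0$ and use
$$\big|E\exp\{iτ(cZ+\tfrac12λZ^2)\}\big|=(1+τ^2λ^2)^{-1/4}\exp\Big\{-\frac{τ^2c^2}{2(1+τ^2λ^2)}\Big\}.$$

(b) If $D=\infty$, Lemma 1 gives $χ_n(n^{1/2}τ_j+ξ)\to0$ for every $ξ$, so $p_j=0$.

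Let $D<\infty$, and let $τ^{(n)}$ attain the minimum in $D_{n,j}(G_n)$. By (3.3), $n^{1/2}(τ^{(n)}-τ_j)$ is bounded. Write $γ_n=γ_n(τ^{(n)})$. Passing to a subsequence, assume that $n^{1/2}(τ^{(n)}-τ_j)\toξ_0$ and $γ_n^n\toγ_\infty$. Then $|γ_\infty|=e^{-D/2}$. Put
$$ζ_n=n^{1/2}\{γ_n^{-1}\exp(iτ^{(n)}g_n)-1\}.$$
We have $\intζ_n\,dG_n=0$ and $\int|ζ_n|^2dG_n\to D$. Also
$$2\operatorname{Re}ζ_n=n^{1/2}(|γ_n|^{-2}-1)-n^{-1/2}|ζ_n|^2,$$
which tends to zero in $L^1(G_n)$.

By (2.1), $\limsup|\intζ_nf\,dG_n|\le D^{1/2}|f|_2$ for $f\in\mathcal A_0$. A diagonal argument and the Riesz theorem give a further subsequence and a real centered $k$, with $τ_j^2|k|_2^2\le D$, such that
$$\intζ_nf\,dG_n\to iτ_j\langle k,f\rangle,\qquad f\in\mathcal A_0.$$
The derivative of $|γ_n(\cdot)|^2$ vanishes at $τ^{(n)}$. This says that $\operatorname{Im}\intζ_ng_n\,dG_n=0$, and so $k\perp g$.

Let $f\in\mathcal A_0$ and $\bar f=f-\int f\,dG_n$. Taylor expansion gives
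$$\begin{aligned}E\exp\Big\{iτ^{(n)}\sum_ig_n(X_i)+iW_n(f)\Big\}&=γ_n^n\Big\{\int(1+n^{-1/2}ζ_n)\,e^{in^{-1/2}\bar f}\,dG_n\Big\}^n\\&\toγ_\infty\exp\{-τ_j\langle k,f\rangle-\tfrac12|f|_2^2\}\\&=\varrho\,E\exp\{iτ_jW(k)+iW(f)\},\end{aligned}$$
where $\varrho=γ_\infty\exp(τ_j^2|k|_2^2/2)$.

By tightness and uniqueness of Fourier transforms, $e^{iW_n(f)}$ may here be replaced by any bounded continuous function of finitely many $W_n(f_l)$. Using (3.5), we obtain for all $ξ$
$$E\,e^{iτ_jV+i(ξ_0+ξ)L}=\varrho\,e^{iτ_jb}\,E\,e^{iτ_j\{W(k)+Q\}+iξW(g)}.$$
Inversion in $ξ$ and the calculation in (a) give (2.9).

The operator $(1+τ_j^2Ψ_0^2)^{-1}$ lies between two positive multiples of the identity. Moreover,
$$\tfrac12|k|_2^2-x^2|k_0|_2^2\le|k+xk_0|_2^2\le2|k|_2^2+2x^2|k_0|_2^2.$$
Together with $τ_j^2|k|_2^2\le D$, these facts turn (2.9) into (2.10). ∎

### 3.3 *U-statistics and smooth functionals*

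Parts (a) and (b) of Assumption 1 hold at every $F$ for the following two classes. Only the nondegeneracy condition (c) then needs checking.

*U-statistics.* Let $\hat T_n$ be the $U$-statistic with symmetric kernel $t(x,y)=\int f_ω(x)\tilde f_ω(y)\,μ(dω)$, where $μ$ is finite and the factors are bounded in $\mathcal A$. Let $T_n(G)=\iint t\,dG\,dG$. Beran's kernels have this form, with indicators of half-lines as factors and the mixed derivative of $t$ as the density of $μ$. So does Gini's kernel $|x-y|$ when $I$ is compact.

Take $g$ and $ψ$ to be twice the first and second Hoeffding projections of $t$ under $F$. Polarization and rescaling put $ψ$ in the required form. Part (b) holds with no remainder. Part (a) holds with $b=0$ and
$$ρ_n=\{n(n-1)\}^{-1}\sum_{i<j}ψ(X_i,X_j),$$
whose second moment is $O(n^{-2})$ locally uniformly.

*Plug-in estimates.* Let $T_n=T$ and $\hat T_n=T(\hat F_n)$. Suppose that, for $g$ and $ψ$ of the stated form,
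$$T(G)-T(F)=\int g\,dG+\tfrac12\iintψ\,dG\,dG+O(\|G-F\|^3)$$
as $\|G-F\|\to0$. Part (b) is immediate. Part (a) holds with $b=\frac12\intψ(x,x)\,dF$. Indeed, (2.2) gives $\|\hat F_n-F\|\le n^{-2/5}$ outside an event of probability $o(n^{-1/2})$, and Hoeffding's inequality controls the diagonal terms.

By Taylor's formula, this class contains $C^3$ functions of finitely many means of functions in $\mathcal A$. It also contains the $L$-functionals $\int_IJ(G(x))\,dx$ with $I$ compact and $J\in C^3[0,1]$.

*The sample variance.* Let $I$ be compact, and let $F$ be supported on at least five integers, with mean $m_F$. For the variance functional,
$$g(x)=(x-m_F)^2-\operatorname{Var}F,\qquad ψ(x,y)=-2(x-m_F)(y-m_F).$$
Here $g$ and $e_0$ are polynomials of degrees two and four, so (c) holds. The statistic is curved, because $g$ cannot agree with a multiple of $x-m_F$ at three points.

Finally, $g(x)-g(y)=(x-y)(x+y-2m_F)$. If $m_F$ is rational, all these differences are rational and $h>0$. If $m_F$ is irrational, then $\{g(x)-g(y)\}/\{g(x)-g(z)\}$ is irrational for distinct integers $x,y,z$, and $h=0$. By Theorems 1 and 2, Beran's bound is attainable in the supremum norm exactly when $m_F$ is irrational.
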